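# Global Estimation of Ground Velocity, Wind and Attitude Using Pitot and Barometric Measurements in Non-Uniform Flows of Constant Bernoulli Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an aerial vehicle that carries an IMU, a magnetometer, Pitot probes and a barometer, but has neither GNSS nor a wind map. In a uniform wind, these sensors cannot reveal its ground velocity. We show that they can when the wind varies and the Bernoulli head is constant along the flight. The head is constant, for example, in every steady potential flow over unknown terrain. For bounded motions and exact inertial, magnetic and Pitot measurements, there are two main results.

(i) With three independent probes, the problem has an exact linear model of dimension seven. This model is uniformly observable if and only if the horizontal wind keeps varying in two directions. A Riccati observer then recovers ground velocity, wind and attitude globally and exponentially, with no maneuver required.

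(ii) With a single probe, ground velocity and attitude are still recovered exactly and globally from a sufficiently long data window. This requires a horizontal wind that varies in the same way, a known speed bound, and repeated turns through the wind line, during each of which the wind changes little.

In both cases, the error caused by a bounded variation of the head is at most proportional to that variation. A lower bound and two counterexamples show the limits of the approach.

## 1. Introduction

An unmanned aerial vehicle (UAV) that loses GNSS needs its attitude and air velocity to keep flying, and its ground velocity to reach a destination. The two velocities differ by the wind. Dead reckoning from air data therefore drifts at the speed of any wind that has not been accounted for.

Attitude estimation from an inertial measurement unit (IMU) is well understood, through complementary filters (Mahony et al., 2008) and velocity-aided observers (Hua et al., 2016). Pitot probes are a lightweight source of velocity information. Oliveira et al. (2024) used them to estimate tilt and air velocity with local guarantees. Tchonkeu et al. (2025), the starting point of this paper, added a barometer and a magnetometer to relax the excitation requirements. Almost global designs have since been obtained with Pitot measurements (Tchonkeu et al., 2026a) and with barometric measurements (Tchonkeu et al., 2026b). The Pitot-based designs assume a constant wind, and none of these four works recovers the horizontal ground velocity. Tchonkeu et al. (2025, 2026a) leave the wind to future work.

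The obstacle is Galilean invariance: adding the same horizontal velocity to the vehicle and to the air changes no onboard reading. Existing methods supply an external reference, such as GNSS velocity (Johansen et al., 2015), a previously learned wind map (Tagliabue and How, 2021) or, under water, a current map (Song and Mohseni, 2017).

We show that the barometer can supply this reference. It measures pressure, which is tied to the wind speed by Bernoulli's law. That law holds in the frame in which the flow is steady, and for a flow shaped by terrain this is the ground frame. Wind-induced fluctuations of barometric altitude thus carry information about the ground velocity. Assuming a constant head along the flight, we extract this information without any parametrization of the wind field. Theorem 1 treats three probes, allows vertical wind, and gives a necessary and sufficient condition for uniform observability. Theorem 2 treats a turning vehicle in horizontal wind, with the single-probe sensor suite of Tchonkeu et al. (2025). To our knowledge, these are the first convergence guarantees for ground velocity in an unknown wind from these sensors alone.

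Several ingredients are borrowed. The linear velocity–tilt dynamics are those of Tchonkeu et al. (2026a). Adding a quadratic state to make an output linear is standard in range-aided navigation (Batista et al., 2011; Hamel and Samson, 2017). The state added here is the total energy, familiar from glider variometers. In oceanography, Killworth (1986) used conservation of the Bernoulli function to infer absolute currents from hydrographic data.

Section 2 fixes notation and Section 3 states the model. Section 4 constructs the three-probe observer, which is analyzed in Section 5. Section 6 treats a single probe, Section 7 gives examples and Section 8 concludes. The longer proofs are in the appendices.

## 2. Preliminary Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $u^\times$ for the matrix with $u^\times v=u\times v$. The vector $e_3$ points downward, and a vector orthogonal to it is called horizontal. For a continuous function on a compact interval $I$, let $\operatorname{osc}_I f=\max_I f-\min_I f$.

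Let $A(t)$ and $C(t)$ be continuous and bounded. The pair $(A,C)$ is *uniformly observable* (UO) if there are $\delta,\mu>0$ such that every solution of $\dot\xi=A\xi$ satisfies

$$
\frac1\delta\int_t^{t+\delta}|C\xi|^2\,ds\ \ge\ \mu|\xi(t)|^2,\qquad t\ge0. \tag{1}
$$

We use the following standard fact (Pengov et al., 2001; Hamel and Samson, 2017, Lemma 2.6). If $(A,C)$ is UO and $Q,S,P(0)$ are constant positive definite matrices, then the solution of

$$
\dot P=AP+PA^\top-PC^\top QCP+S \tag{2}
$$

exists for all $t\ge0$, and both $P$ and $P^{-1}$ are positive definite and bounded.

## 3. Problem Description

Let $p$ and $v$ be the position and velocity of the vehicle in a ground-fixed inertial frame, and let $R\in\mathrm{SO}(3)$ be its attitude. Its height is $h=-e_3^\top p$. The IMU measures the specific acceleration $a$ and the angular velocity $\omega$, so that

$$
\dot p=v,\qquad \dot v=Ra+ge_3,\qquad \dot R=R\omega^\times. \tag{3}
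$$

Let $w(t)\in\mathbb R^3$ be the unknown wind at the vehicle. The body-frame ground velocity, the body-frame air velocity and the tilt are

$$
V=R^\top v,\qquad V_a=R^\top(v-w),\qquad z=R^\top e_3.
$$

The $m$ Pitot probes and the magnetometer provide

$$
y_p=B^\top V_a,\qquad m_{\mathcal B}=R^\top m_{\mathcal I}, \tag{4}
$$

where $B\in\mathbb R^{3\times m}$ has known unit columns and the known vector $m_{\mathcal I}$ is not collinear with $e_3$. These measurements and those of the IMU are taken to be exact.

**Assumption 1.** The signals $a$ and $\omega$ are continuous and bounded, $w$ is Lipschitz in time, and $|v|,|w|\le\bar v$ for some $\bar v>0$.

The barometer measures the ambient static pressure $p_s$. Given the known density law $\rho(p_s)$, put $\Pi(p_s)=\int^{p_s}dp'/\rho(p')$. The barometric altitude is $y_b=-\Pi(p_s)/g$, and the *Bernoulli head* of the air is

$$
H=\Pi(p_s)+gh+\tfrac12|w|^2.
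$$

Write the head along the flight as $H_0-n(t)$, where $H_0$ is an unknown constant. Then

$$
g\,y_b=gh+\tfrac12|w|^2-H_0+n. \tag{5}
$$

The continuous signal $n$ may also include barometer error. The nominal case is $n\equiv0$, and the next lemma gives two classical situations in which it occurs.

**Lemma 1.** *The head is constant along the flight in each of the following cases.*

*(a) The flow is steady, inviscid, barotropic and irrotational on a connected domain. The path is arbitrary.*

*(b) The flow is a steady, inviscid, adiabatic flow of a perfect gas. Every streamline met by the vehicle starts from an upstream section on which wind, pressure and temperature depend only on height, and entropy increases strictly with height. The vehicle flies at constant entropy (constant potential temperature), and $\rho(\cdot)$ is the corresponding adiabatic law.*

**Proof.** In case (a), the steady Euler equation reads $\nabla H=w\times\operatorname{curl}w=0$. In case (b), the entropy and the sum of enthalpy, potential energy and kinetic energy are constant on streamlines (Batchelor, 1967, §3.5). Streamlines of equal entropy start at the same height, so they share the same value of this sum. At fixed entropy, the enthalpy equals $\Pi(p_s)$ up to a constant. ∎

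Neither case restricts the terrain, and case (b) allows arbitrary upstream shear. For a uniform wind, (5) reduces to the usual model $y_b=h+\text{const}$. The additional term can be sizeable: a change of wind speed from 10 to 12 m/s moves $y_b$ by about 2.2 m.

The objective is to estimate $v$, $w$ and $R$ from (3)–(5).

## 4. Proposed Observer Design

Introduce the specific mechanical energy of the vehicle, measured from the unknown head:

$$
E=\tfrac12|v|^2+gh-H_0.
$$

By (3), $\dot E=v^\top Ra=a^\top V$. Hence $x=(E,V,z)\in\mathbb R^7$ satisfies

$$
\dot x=A(t)x+u,\qquad
A=\begin{bmatrix}0&a^\top&0\\0&-\omega^\times&gI_3\\0&0&-\omega^\times\end{bmatrix},\qquad
u=\begin{bmatrix}0\\a\\0\end{bmatrix}. \tag{6}
$$

Substituting $|w|^2=|V-V_a|^2$ in (5) gives

$$
y:=g\,y_b-\tfrac12|V_a|^2=C(t)x+n,\qquad C=\begin{bmatrix}1&-V_a^\top&0_{1\times3}\end{bmatrix}. \tag{7}
$$

Equations (6)–(7) are exact, and they contain no wind state.

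Suppose that $\operatorname{rank}B=3$. Then $V_a$, $y$ and $C$ are measured, and the proposed observer is

$$
\dot{\hat x}=A\hat x+u+PC^\top Q\,(y-C\hat x), \tag{8}
$$

with $\hat x=(\hat E,\hat V,\hat z)$ and $P$ given by (2). To reconstruct the attitude, set

$$
G=[\,e_3\ \ m_{\mathcal I}\ \ e_3\times m_{\mathcal I}\,],\qquad
\bar R=G^{-\top}[\,\hat z\ \ m_{\mathcal B}\ \ \hat z\times m_{\mathcal B}\,]^\top.
$$

Let $\hat R$ be a rotation nearest to $\bar R$, chosen measurably, and put

$$
\hat v=\hat R\hat V,\qquad \hat w=\hat R(\hat V-V_a). \tag{9}
$$

The matrix $\bar R$ is affine in $\hat z$ and equals $R$ when $\hat z=z$. Moreover, $\|\hat R-R\|\le2\|\bar R-R\|$. Since $v$ and $w$ are bounded, there is a constant $c$ such that, for every $\hat x$,

$$
\|\hat R-R\|+|\hat v-v|+|\hat w-w|\le c\,|\hat x-x|. \tag{10}
$$

The output $\hat R$ may jump during the transient, but it is not fed back into (8).

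## 5. Observability and Stability Analysis

Define the *width* of the wind on an interval $I$ by

$$
\operatorname{wd}(I)=\min_{|e|=1,\ e\perp e_3}\ \operatorname{osc}_I\,(e^\top w).
$$

This is the width of the narrowest strip containing all the horizontal wind vectors met during $I$. The excitation condition is that, for some $L,\sigma>0$,

$$
\operatorname{wd}([t,t+L])\ge\sigma\qquad\text{for all }t\ge0. \tag{W}
$$

For a solution $\xi=(\xi_E,\xi_V,\xi_z)$ of $\dot\xi=A\xi$, define

$$
d=R\xi_V,\qquad r=gR\xi_z,\qquad \psi=\xi_E-v^\top d,\qquad f=C\xi.
$$

Write $d_3=e_3^\top d$. Using (3), (6) and (7), we obtain

$$
\dot d=r,\qquad \dot r=0,\qquad \dot\psi=-gd_3-v^\top r,\qquad f=\psi+w^\top d. \tag{11}
$$

On an interval $I$ of length $T$, put

$$
M=\max_I|f|,\qquad D=\max_I|d|,\qquad D_3=\max_I|d_3|.
$$

The next lemma underlies both theorems. It holds whether or not $V_a$ is measured.

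**Lemma 2.** *Under Assumption 1 and (W), there are $c$ and $T_0$, depending only on $g,\bar v,L,\sigma$, such that for $T\ge T_0$ every solution $\xi$ satisfies*

$$
D\le\Big(\frac2\sigma+\frac cT\Big)M,\qquad
D_3+|r|+\max_I|\dot\psi|\le\frac{cM}T,\qquad
\max_I|\xi|\le cM. \tag{12}
$$

**Proof.** The proof is in Appendix A. ∎

**Theorem 1.** *Let Assumption 1 hold and let $\operatorname{rank}B=3$. The pair $(A,C)$ is UO if and only if (W) holds. In that case there are $c,\alpha>0$ such that, for every initial estimate, the observer (8)–(9) satisfies*

$$
|\hat x-x|+\|\hat R-R\|+|\hat v-v|+|\hat w-w|
\le c\,e^{-\alpha t}|\hat x(0)-x(0)|+c\max_{[0,t]}|n|. \tag{13}
$$

*In particular, if $n\equiv0$, these errors vanish globally and exponentially, and the error of the dead-reckoned position $\dot{\hat p}=\hat v$ converges to a constant.*

**Proof.** Assume (W) and apply Lemma 2 on $I=[t,t+T_0]$. By (11), (12) and the Lipschitz property of $w$, the function $f$ is Lipschitz with constant $c_1M$, where $c_1>0$ is independent of $t$ and $\xi$. Hence $|f|\ge M/2$ on a subinterval of length $\min\{T_0/2,\,1/(2c_1)\}$. Since $|\xi(t)|\le cM$, this proves (1).

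Suppose that (W) fails. For any $\delta,\sigma'>0$, there are then a time $t$ and a horizontal unit vector $e$ with $\operatorname{osc}_{[t,t+\delta]}(e^\top w)<\sigma'$. The constants $d=e$, $r=0$, $\psi=-e^\top w(t)$ solve (11). For this solution, $|\xi(t)|\ge1$ and $|f|<\sigma'$ on $[t,t+\delta]$. Thus (1) fails for every $\delta$ and $\mu$.

Under (W), let $\tilde x=\hat x-x$ and $\mathcal L=\tilde x^\top P^{-1}\tilde x$. Equations (2) and (6)–(8) give

$$
\dot{\mathcal L}=-\tilde x^\top P^{-1}SP^{-1}\tilde x-Q(C\tilde x)^2+2Qn\,C\tilde x
\ \le\ -2\alpha\mathcal L+Qn^2
$$

for some $\alpha>0$, because $P$ and $P^{-1}$ are bounded. Integration and (10) give (13). If $n\equiv0$, then $\hat v-v$ is integrable, which proves the last claim. ∎

Condition (W) concerns only the horizontal wind met along the path. It asks for no rotation or acceleration of the vehicle, and the observer does not use $\bar v$, $L$ or $\sigma$. The condition resembles the criterion of Berkane (2026), which requires excitation on the kernel of a constant nilpotent state matrix. Here the dynamics (11) depend on $v(t)$, and we also need the explicit constant $2/\sigma$ in (12).

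The width also limits the accuracy of every possible estimator.

**Proposition 1.** *(a) Consider a flight with $n\equiv0$ on $I$, and let $\lambda>0$. There are two flights with the same sensor readings that satisfy (3)–(5) on $I$ with $|n|\le\lambda\operatorname{wd}(I)/2$, and whose ground velocities are $v\pm\lambda e$ for a horizontal unit vector $e$.*

*(b) Under the hypotheses of Lemma 2, let $\operatorname{rank}B=3$ and $|n|\le\eta$. Any solution $\hat x$ of (6) that minimizes $\max_I|y-C\hat x|$ satisfies $|\hat V-V|\le(4/\sigma+c/T)\,\eta$ on $I$.*

**Proof.** (a) Let $e$ attain the minimum in $\operatorname{wd}(I)$. Add the velocity $\pm\lambda e$ to both the vehicle and the air. This Galilean transformation preserves the fluid equations and all the readings. Along the path, the head becomes $H_0\pm\lambda e^\top w+\lambda^2/2$, which stays within $\lambda\operatorname{wd}(I)/2$ of a constant.

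(b) The true state has residual at most $\eta$, and so does the minimizer. Hence $M\le2\eta$ for $\xi=\hat x-x$, and (12) applies. ∎

If $\operatorname{wd}(I)=0$, the data on $I$ do not determine the ground velocity even when $n\equiv0$. Otherwise, take $\lambda=2\eta/\operatorname{wd}(I)$. Every estimator using these data then errs by at least $2\eta/\operatorname{wd}(I)$ on one of two flights with $|n|\le\eta$. If $w$ is $L$-periodic, we may take $\sigma=\operatorname{wd}(I)$, so the bound in (b) is optimal up to a factor tending to two as $T\to\infty$.

For potential flows, the only obstruction that no choice of path can remove is a translation symmetry.

**Proposition 2.** *For a steady incompressible potential flow on a connected open set, exactly one of the following holds.*

*(a) The derivative $\partial_ew$ vanishes identically for some horizontal unit vector $e$, and every flight has zero width.*

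*(b) Every ball in the domain contains three open sets such that any flight visiting all three in every time interval of some fixed length $L$ satisfies (W).*

**Proof.** Irrotationality gives $\nabla(e^\top w)=\partial_ew$. Thus $\partial_ew\equiv0$ if and only if $e^\top w$ is constant, which forces zero width. Suppose that this occurs for no horizontal unit $e$. The function $e^\top w$ is harmonic, hence analytic, so it is constant on no ball. Every ball therefore contains three points whose horizontal wind vectors do not lie on a line. The triangle they form has positive width, and sufficiently small neighborhoods of these points give (b). ∎

## 6. Implementation with a Single Probe

Now let $m=1$ and $B=b$, and suppose that the wind is horizontal, as in Tchonkeu et al. (2025). The two air-data signals $y_p$ and $y_b$ then face two unknown wind components, so there appears to be no redundancy. However, for a given state, the barometer yields the wind speed and the probe yields the wind component along the heading. The magnitude of this component never exceeds the speed, and the two are equal whenever the heading crosses the wind line. Each turn therefore provides one exact equation, even though the crossing time is unknown.

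Let $\kappa=|b\times z|$, and write the horizontal part of $Rb$ as $\kappa j$, where $j$ is the unit heading vector. Put $j_\perp=e_3\times j$. Consider a window $I$ of length $T$, divided into known consecutive compact intervals $I_1,\dots,I_N$ of length at most $\tau$. Let $s_k$ be the left endpoint of $I_k$.

**Assumption 2.** On $I$, the wind is horizontal and $\kappa\ge\kappa_0>0$. The bounds $\kappa_0$ and $\bar v$ are known. On each $I_k$:

- (a) the heading $j$ sweeps an arc of at least $\pi$;
- (b) $j_\perp^\top w=0$ at some instant;
- (c) $|w(t)-w(s)|\le\varepsilon$ for all $s,t\in I_k$.

Roll and pitch may vary freely, subject to $\kappa\ge\kappa_0$. Item (b) follows from (c) if the heading makes a full revolution and $|w(s_k)|>\varepsilon$, because $j_\perp^\top w$ then changes sign.

Let $\mathcal K$ be the set of solutions $\hat x$ of (6) with $|\hat V|\le\bar v$ on $I$. It is a closed convex subset of a seven-dimensional affine space, and it contains the true state $x$. For $\hat x\in\mathcal K$, define the computable quantities

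$$
\hat\kappa=\max\{\kappa_0,|b\times\hat z|\},\qquad q=\frac{b^\top\hat V-y_p}{\hat\kappa},
$$

$$
F=g\,y_b-\hat E+\tfrac12|\hat V|^2-\tfrac12q^2,\qquad \zeta_k(\hat x)=-\min_{I_k}F. \tag{14}
$$

For $\hat x=x$ and $n\equiv0$, one has $q=j^\top w$ and $F=\frac12(j_\perp^\top w)^2$, so every $\zeta_k$ vanishes. The equations $\zeta_k=0$ are nonlinear and nonsmooth. Algorithm 1 solves them through a sequence of convex problems.

> **Algorithm 1 (single-probe estimator).**
>
> 1. Choose $x^0=(E^0,V^0,z^0)\in\mathcal K$ minimizing $\max_I|g\,y_b-\hat E|$. Let $q^0$ and $\hat\kappa^0$ be the associated signals.
> 2. For each $k$, consider the solutions of $\dot Y=-\omega^\times Y$ on $I_k$ with $Y^\top z^0=0$ and $|Y|\le3\bar v$. Choose $Y_k$ among them minimizing $\max_{I_k}|q^0-b^\top Y/\hat\kappa^0|$. Set
> $$U_k=V^0(s_k)-Y_k(s_k),\qquad \ell_k(\xi)=\xi_E(s_k)-U_k^\top\xi_V(s_k).$$
> 3. For $i=0,1,\dots$, choose $x^{i+1}\in\mathcal K$ minimizing
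> $$\max_k\big|\zeta_k(x^i)+\ell_k(\hat x-x^i)\big|.$$

Step 2 fits a constant wind to each turn, so that $U_k$ approximates $V_a(s_k)$. This approximation is used only to choose the correction in Step 3, and it does not bias the limit. Each problem has at most seven variables. Minimizers exist because the feasible set in Step 2 is compact, and $\mathcal K$ is bounded apart from the additive constant in $\hat E$, in which the other two costs are coercive.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (W) hold, with $|n|\le\eta\le\bar v^2$ and $\theta:=\varepsilon/\sigma<1/3$. There are $c$ and $T_1$, depending only on $g,\bar v,L,\sigma,\kappa_0,\tau,\theta$, such that the following hold for $T\ge T_1$.*

*(i) The true state satisfies $|\zeta_k(x)|\le\eta$ for all $k$, and every $\hat x\in\mathcal K$ satisfies*

$$
\max_I|\hat x-x|\le c\Big(\max_k|\zeta_k(\hat x)|+\eta\Big). \tag{15}
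$$

*In particular, if $\eta=0$, then $x$ is the only element of $\mathcal K$ at which all the $\zeta_k$ vanish.*

*(ii) If $\theta<1/20$, there is $\beta<1$, depending only on $\theta$, such that Algorithm 1 satisfies*

$$
\max_I|x^i-x|\le c\,(\beta^i+\eta),\qquad i\ge0. \tag{16}
$$

*(iii) If $\eta=0$, the data determine $v$, $R$, $j^\top w$ and $|j_\perp^\top w|$ throughout $I$. They determine $w$ and $V_a$ on every subinterval on which $w$ is continuously differentiable and nonzero, and $|\tfrac{d}{dt}j|>|\dot w|/|w|$.*

**Proof.** The proof is in Appendix B. ∎

By (10), the bounds (15) and (16) carry over to $\hat R$ and $\hat v$. The algorithm needs no initial guess. There is also no error floor in $\varepsilon$: the wind may change during every turn, and recovery is still exact when $n\equiv0$. The thresholds $1/3$ and $1/20$ are not claimed to be optimal.

The next result shows that a single probe can fail if it never crosses the wind line. It also shows that steadiness alone cannot replace constancy of the head, even with three probes.

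**Proposition 3.** *Consider a real-analytic level flight on a compact time interval, with $v\ne0$ and no self-intersection. Let the wind be horizontal and real-analytic along the flight, the density constant, and $n\equiv0$. In each case below, for every sufficiently small horizontal vector $d$, the same readings are produced by a flight with ground velocity $v+d$, in a steady flow defined near its path.*

*(a) There is one probe, with $\kappa>0$, and $j_\perp^\top w$ never vanishes. The alternative flow is a potential flow.*

*(b) The probes are arbitrary, and $v\times w$ never vanishes. The alternative flow solves the Euler equations, with a head that need not be constant.*

**Proof.** The proof is in Appendix C. ∎

## 7. Illustrative Examples

Both examples are verified analytically.

**Straight flight over undulating terrain.** Take $w=\nabla\phi$ with the harmonic potential

$$
\phi=w_\infty p_1+\sum_{l=1}^2\frac{\gamma_l}{k_l}\,e^{-k_lh}\sin(k_lp_l),\qquad \gamma_l\ne0,\quad k_l>0.
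$$

Let a vehicle with three independent probes fly level at constant velocity and attitude. Suppose that $k_1|v_1|$ and $k_2|v_2|$ are nonzero and distinct. The two horizontal wind components then oscillate at different frequencies. Their covariance matrix over a window tends to a positive definite diagonal matrix as the window lengthens, uniformly in its starting time. Hence (W) holds, and Theorem 1 recovers the ground velocity and the full wind although the IMU readings are constant.

**One probe near a tower.** The planar flow around a cylinder of radius $r_0$ is

$$
w_1-\mathrm iw_2=w_\infty\big(1-r_0^2/(p_1+\mathrm ip_2)^2\big).
$$

Let a vehicle with a horizontal probe circle the cylinder at radius $2r_0$ and angular rate $\nu$, while yawing at rate $N_0\nu$. During each half lap, the wind vector describes a circle of radius $w_\infty/4$. Thus (W) holds with $L=\pi/\nu$ and $\sigma=w_\infty/2$.

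Taking each $I_k$ to be one yaw revolution gives $\varepsilon=\pi w_\infty/N_0$ and $\theta=2\pi/N_0$. Also, $|w|\ge3w_\infty/4$ and $|\dot w|/|w|\le2\nu/3$. On a sufficiently long window, parts (i) and (iii) of Theorem 2 therefore apply for $N_0\ge19$, and part (ii) applies for $N_0\ge126$. For $w_\infty=10$ m/s, the barometric signal being exploited is about 5 m peak to peak.

## 8. Conclusion

When the Bernoulli head is constant along the flight and the horizontal wind keeps varying in two directions, air data and inertial measurements determine the ground velocity without GNSS or a map. With three probes, this variation is necessary and sufficient for uniform observability, and a seven-state Riccati observer converges globally (Theorem 1). In horizontal wind with a known speed bound, sufficiently frequent turns through the wind line replace two of the probes (Theorem 2).

The head assumption is the main limitation. It fails in wakes and in turbulence, and Proposition 1 quantifies the resulting loss of accuracy. If the whole flow pattern translates horizontally at constant velocity, the estimate is the velocity relative to that pattern. We have not treated IMU biases, and we report no flight experiments. Measuring the ratio of head variation to wind width over real terrain is the natural next step.

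## Appendix A. Proof of Lemma 2

Let $T\ge L$, and let $c$ denote constants depending only on $g,\bar v,L,\sigma$. Since $d$ is affine in time, $|r|\le2D/T$. By (11), $|\psi|\le M+\bar vD$. Integrating the equation for $\psi$ gives, for $s,t\in I$,

$$
g\Big|\int_s^td_3\Big|\le2(M+\bar vD)+\bar vT|r|\le2M+4\bar vD.
$$

The affine function $d_3$ has modulus $D_3$ at an endpoint of $I$, and its slope has modulus at most $2D_3/T$. Its integral over the adjacent half of $I$ therefore has modulus at least $D_3T/4$. Thus $D_3\le8(M+2\bar vD)/(gT)$. Using (11) again,

$$
D_3+|r|+\max_I|\dot\psi|\le c\,(M+D)/T. \tag{A.1}
$$

The convex function $|d|$ attains its maximum at an endpoint $t_*$ of $I$. Let $d_h$ be the horizontal part of $d(t_*)$, and let $J\subset I$ be the interval of length $L$ containing $t_*$. On $J$,

$$
|f-\psi(t_*)-w^\top d_h|\le L\max_I|\dot\psi|+\bar v\,(D_3+L|r|)\le c\,(M+D)/T.
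$$

Condition (W) now gives

$$
\sigma(D-D_3)\le\sigma|d_h|\le\operatorname{osc}_J(w^\top d_h)\le2M+c\,(M+D)/T.
$$

Together with (A.1), this yields $\sigma D\le2M+c(M+D)/T$. For large $T$, the term in $D$ can be absorbed on the left, which proves the first bound in (12). The second then follows from (A.1). The third follows from $|\xi_V|=|d|$, $|\xi_z|=|r|/g$ and $|\xi_E|=|f+(v-w)^\top d|\le M+2\bar vD$. ∎

## Appendix B. Proof of Theorem 2

The constants in $O(\cdot)$ depend only on the parameters listed in the theorem. For $\hat x\in\mathcal K$, apply the notation of Section 5 to $\xi=\hat x-x$. Then $D\le2\bar v$ and $|w+d|\le3\bar v$. By Lemma 2,

$$
\varepsilon D\le2\theta M+O(M/T),\qquad D_3+|r|+\max_I|\dot\psi|=O(M/T). \tag{B.1}
$$

**Step 1: the residual $F$.** Since $\hat E=E+\xi_E$ and $|\hat V|=|v+d|$, equations (5) and (11) give the identity

$$
g\,y_b-\hat E+\tfrac12|\hat V|^2=\tfrac12|w+d|^2-f+n.
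$$

Because $w$ is horizontal,

$$
b^\top\hat V-y_p=(Rb)^\top(w+d)=\kappa\,j^\top(w+d)+(e_3^\top Rb)\,d_3.
$$

We also have $\hat\kappa\ge\kappa_0$ and $|\hat\kappa-\kappa|\le|r|/g$. Hence $|q|\le3\bar v/\kappa_0$ and

$$
q=j^\top(w+d)+O(M/T). \tag{B.2}
$$

Decompose $w+d$ along $j$, $j_\perp$ and $e_3$. Since $d_3^2\le2\bar vD_3$, we obtain

$$
F=\tfrac12\big(j_\perp^\top(w+d)\big)^2-f+n+O(M/T). \tag{B.3}
$$

**Step 2: the minimum over a turn.** At the instant given by Assumption 2(b), $|j_\perp^\top(w+d)|\le D$. By Assumption 2(a), there is also an instant in $I_k$ at which $j_\perp$ is orthogonal to $w(s_k)+d(s_k)$. At that instant, $|j_\perp^\top(w+d)|\le\varepsilon+\tau|r|$. Multiplying these two bounds on the minimum gives

$$
0\le\min_{I_k}\tfrac12\big(j_\perp^\top(w+d)\big)^2\le\tfrac12D(\varepsilon+\tau|r|)\le\theta M+O(M/T). \tag{B.4}
$$

Moreover, by (11) and (B.1),

$$
\operatorname{osc}_{I_k}f\le\tau\max_I|\dot\psi|+\varepsilon D+\bar v\tau|r|\le2\theta M+O(M/T). \tag{B.5}
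$$

Recall that $\zeta_k=\max_{I_k}(-F)$. To bound it from above, drop the square in (B.3). To bound it from below, evaluate (B.3) where the square is smallest. With (B.4) and (B.5), this gives

$$
|\zeta_k(\hat x)-f(t)|\le3\theta M+\eta+O(M/T)\qquad\text{for all }t\in I_k. \tag{B.6}
$$

**Step 3: proof of (i).** For $\hat x=x$ we have $M=0$, so $|\zeta_k(x)|\le\eta$. For general $\hat x$, apply (B.6) at a time where $|f|=M$:

$$
\big(1-3\theta-O(1/T)\big)M\le\max_k|\zeta_k(\hat x)|+\eta.
$$

Since $\theta<1/3$, the last bound in (12) gives (15) for large $T$.

**Step 4: initialization.** Let $\xi^i=x^i-x$, with associated quantities $d^i,r^i,f^i,M_i$. The true state satisfies

$$
|g\,y_b-E|=\big|\tfrac12|w|^2-\tfrac12|v|^2+n\big|\le\tfrac12\bar v^2+\eta.
$$

By optimality of $x^0$, $|\xi_E^0|\le\bar v^2+2\eta$. Hence $M_0\le5\bar v^2+2\eta\le7\bar v^2$, and both $d_3^0$ and $r^0$ are $O(1/T)$.

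Fix $k$ and put $\bar w=w(s_k)+d^0(s_k)$. Then $|\bar w|\le3\bar v$ and $e_3^\top\bar w=O(1/T)$. For a feasible $Y$ in Step 2 of the algorithm, the vector $Y_{\mathcal I}=RY$ is constant and orthogonal to $Rz^0=e_3+r^0/g$. Its vertical component is therefore $O(1/T)$. As in (B.2), $b^\top Y/\hat\kappa^0=j^\top Y_{\mathcal I}+O(1/T)$. Consequently, on $I_k$,

$$
\big|\,q^0-b^\top Y/\hat\kappa^0-j^\top(\bar w-Y_{\mathcal I})\,\big|\le\varepsilon+O(1/T). \tag{B.7}
$$

The projection of $\bar w$ orthogonal to $Rz^0$ is a feasible value of $Y_{\mathcal I}$, and it lies within $O(1/T)$ of $\bar w$. The optimal cost is therefore at most $\varepsilon+O(1/T)$. Applying (B.7) to $Y_k$ gives $|j^\top(\bar w-RY_k)|\le2\varepsilon+O(1/T)$ throughout $I_k$.

By Assumption 2(a), $j$ takes every horizontal direction up to sign. Hence $|\bar w-RY_k|\le2\varepsilon+O(1/T)$. Since $R(s_k)\big(U_k-V_a(s_k)\big)=\bar w-RY_k$, every solution of $\dot\xi=A\xi$ satisfies

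$$
|\ell_k(\xi)-f(s_k)|\le\big(2\varepsilon+O(1/T)\big)D\le4\theta M+O(M/T). \tag{B.8}
$$

**Step 5: proof of (ii).** By (B.6) and (B.8), the cost of the true state in iteration $i$ satisfies

$$
\Delta_i:=\max_k|\zeta_k(x^i)-\ell_k(\xi^i)|\le7\theta M_i+\eta+O(M_i/T).
$$

The cost of $x^{i+1}$ is no larger. By linearity of $\ell_k$, it follows that $|\ell_k(\xi^{i+1})|\le2\Delta_i$ for every $k$. Apply (B.8) and (B.5) to $\xi^{i+1}$ to obtain

$$
M_{i+1}\le2\Delta_i+6\theta M_{i+1}+O(M_{i+1}/T).
$$

Therefore

$$
\big(1-6\theta-O(1/T)\big)M_{i+1}\le\big(14\theta+O(1/T)\big)M_i+2\eta.
$$

If $\theta<1/20$, choose $\beta$ with $14\theta/(1-6\theta)<\beta<1$. For large $T$, we get $M_{i+1}\le\beta M_i+4\eta$. Together with $M_0\le7\bar v^2$ and (12), this proves (16).

**Step 6: proof of (iii).** By (i), the data determine $x$, and hence $R$, $v$ and $j$. At the true state, $q=j^\top w$ and $2F=(j_\perp^\top w)^2$.

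On a subinterval as in the statement, let $\chi$ be the oriented angle from $j$ to $w$. The function $\cos\chi=q/\sqrt{q^2+2F}$ is known. The direction of $w$ rotates at a rate of at most $|\dot w|/|w|$, so $\dot\chi$ is nonzero and has the sign opposite to the known heading rate. The identity $\frac d{dt}\cos\chi=-\dot\chi\sin\chi$ then determines the sign of $\sin\chi$. This determines $w$ and $V_a$. ∎

## Appendix C. Proof of Proposition 3

Keep the attitude unchanged and replace the path by $p'=p+td$. The IMU and magnetometer readings are unchanged. For small $d$, the new path is still an embedded analytic arc in a horizontal plane.

(a) Let $s=\pm1$ be the sign of $j_\perp^\top w$. Along the new path, prescribe

$$
w'=\big(j^\top(w+d)\big)\,j+s\sqrt{|w|^2-\big(j^\top(w+d)\big)^2}\ j_\perp.
$$

The radicand is positive for small $d$, so $w'$ is analytic. Since $j^\top(w'-d)=j^\top w$, the Pitot reading is unchanged. Since $|w'|=|w|$, the barometer reading given by (5) is also unchanged.

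The map $t\mapsto p_1'+\mathrm ip_2'$ extends to a biholomorphism on a complex neighborhood of the time interval. The function $w_1'-\mathrm iw_2'$ extends holomorphically as well. Composing it with the inverse of that map gives a holomorphic complex velocity near the path. This is a steady incompressible potential flow, whose pressure we define by $H=H_0$.

(b) Along the new path, prescribe $w'=w+d$ and the original pressure. All the readings are then unchanged, and the head along the path is $H'(t)=H_0+d^\top w+|d|^2/2$.

We seek a stream function $\Psi$ with $w'=(\partial_2\Psi,-\partial_1\Psi)$. This prescribes $\nabla\Psi$ on the path, and it prescribes $\Psi$ there up to a constant through

$$
\tfrac d{dt}\Psi(p'(t))=w_1'\,\dot p_2'-w_2'\,\dot p_1'.
$$

The right-hand side does not vanish for small $d$. Hence $H'=\Lambda(\Psi)$ on the path, for an analytic function $\Lambda$.

By the Cauchy–Kovalevskaya theorem, the equation $\Delta\Psi=\frac{d\Lambda}{d\Psi}(\Psi)$ has a unique analytic solution with these Cauchy data near each point of the arc. By uniqueness, these solutions agree on a thin neighborhood of the whole arc. Define the pressure by $H=\Lambda(\Psi)$. The resulting velocity field is divergence free, and

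$$
w'\times\operatorname{curl}w'=(\Delta\Psi)\nabla\Psi=\nabla H,
$$

which is the steady Euler equation. The velocity and pressure take the prescribed values on the path. ∎
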